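# Anytime Algorithms for Convex Bandit Problems in Any Dimension

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

How many trials does a bandit algorithm need before it does nearly as well as all but an $\varepsilon$ fraction of its strategies? Kleinberg [19] raised this question as a way of coping with strategy sets too large to explore. Fix a probability measure $\mu$ on the strategies, called the prior. An *anytime bandit algorithm* has convergence time $\tau(\varepsilon,\delta)$ if, from that time on, the strategies that beat its average cost by $\delta$ have measure at most $\varepsilon$. Such algorithms exist for every prior, and their convergence time is polynomial in $1/\varepsilon$. For unrestricted costs this is unavoidable, and later work has refined the trade-offs involved (e.g. [20, 25]). With full information, by contrast, the dependence is only on $\log(1/\varepsilon)$ [10].

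The other established way of handling a large strategy set is to restrict the costs. When the strategies lie in $\mathbb R^d$, convergence time polynomial in $d$ is known in the following cases.

- The costs are linear [12].
- The costs are convex [9, 15, 18]. Recent work brings the regret down to order $d^{3/2}\sqrt T$ [2].
- The strategies are the subsets of a $d$-element set, and the costs are submodular [16].

Neither approach helps when both $d$ and $1/\varepsilon$ are far larger than the number of trials. In this paper we show that the two ideas together overcome both obstacles.

**Main result.** *Let $\mu$ be any log-concave density on any convex body, in any dimension. There is a bandit algorithm such that, for every oblivious sequence of convex costs with values in $[0,1]$, every time $T$ and every distribution $\rho$,*
$$\frac1T\sum_{t=1}^T\Big(\mathbf E\,c_t(x_t)-\int c_t\,d\rho\Big)\le C\,\frac{1+\mathrm{KL}(\rho\|\mu)}{T^{1/13}},$$
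*where $C$ is an absolute constant. Its convergence time is therefore $\mathrm{poly}(\log(1/\varepsilon),1/\delta)$, with no dependence on the dimension.*

The theorem is proved for a larger class of priors, which we call *stable*. This class also contains all product measures on the cube, and all measures on $\{0,1\}^d$ whose covariance stays bounded under external fields. We thus obtain the same convergence time for bandit submodular minimization, whatever the size of the ground set.

We also show that the hypotheses are needed. If convexity or the condition on the prior is dropped, $\Omega(1/\varepsilon)$ trials are required. If the adversary is adaptive, $\Omega(\log d)$ trials are required even for linear costs on the cube. So no analysis that remains valid against adaptive adversaries can give a dimension-free bound.

The algorithm does not try to learn where the good strategies are. In each trial it draws a Gaussian vector and uses it in two ways: to perturb the point it plays, and as the noise in a very weak observation of a sample from its current measure. The cost it receives only decides whether to condition the measure on that observation. Conditioning can change the measure drastically in high dimension, but it barely changes the mass of any fixed set that is not too small. By conditioning more often after low costs, the algorithm makes the mass of the good strategies drift upward. The potential that records this drift is defined from the *future* costs, which is where obliviousness is used.

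Conditioning on weak Gaussian observations is Eldan's stochastic localization [11, 13], and extracting a gradient from one perturbed evaluation is the idea of [15]. Earlier methods with weak dependence on $d$ assume more about the cost: few relevant directions [23], sparsity [22], or a Hessian of small effective dimension [24]. We make no such assumption.

For general convex bodies we use the recent proof of the Kannan–Lovász–Simonovits (KLS) conjecture [3, 5]. With Klartag's earlier bound [17] in its place, the argument loses a factor polylogarithmic in $d$. The results for product and discrete priors on the cube need neither. We count trials and make no claim about running time. We have not optimized the exponent $1/13$, and we do not know whether $1/2$ is attainable.

Section 2 gives the definitions, and Section 3 shows that the priors mentioned above are stable. Section 4 analyzes weak Gaussian observations. Section 5 constructs the algorithm, and Section 6 proves the lower bounds.

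## 2 Definitions

### 2.1 Basic definitions for convex bandit problems

Throughout, $\mathcal S\subset\mathbb R^d$ is a compact convex set with nonempty interior, and $C$ is an absolute constant whose value may change from line to line. We write $\langle f,\mu\rangle=\int f\,d\mu$, and $\|\cdot\|_q$ for the $L^q$ norm of a random variable or of the length of a random vector.

**Definition 2.1. (Convex bandit problem)** In trial $t$ the algorithm chooses $x_t\in\mathcal S$ and the adversary chooses a Borel convex function $c_t:\mathcal S\to[0,1]$. The algorithm then receives $y_t\in[0,1]$, whose conditional expectation given everything so far is $c_t(x_t)$. An *oblivious* adversary fixes all the $c_t$ in advance, possibly at random. An *adaptive* adversary may let $c_t$ depend on $x_1,\dots,x_{t-1}$.

This covers exact feedback $y_t=c_t(x_t)$ as well as feedback of one bit per trial.

**Definition 2.2. (Regret, convergence time)** The normalized regret relative to $x\in\mathcal S$ is
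$$\overline R(x,T)=\frac1T\,\mathbf E\sum_{t=1}^T\big(c_t(x_t)-c_t(x)\big).$$
For a distribution $\rho$, we write $\overline R(\rho,T)$ for its average over $x\sim\rho$. Following [19], an algorithm has *convergence time* $\tau(\varepsilon,\delta)$ for the prior $\mu$ if, for each oblivious adversary, there is a set $U$ with $\mu(U)\ge1-\varepsilon$ such that $\overline R(x,T)<\delta$ for all $x\in U$ and all $T>\tau(\varepsilon,\delta)$.

### 2.2 Definitions for stable priors

The *Poincaré constant* of a random vector $Y$ is the least $\kappa$ such that $\operatorname{Var}u(Y)\le\kappa\,\mathbf E|\nabla u(Y)|^2$ for all square-integrable, locally Lipschitz $u$. It is subadditive over sums of independent vectors. A vector is *isotropic* if it has mean $0$ and covariance $I$. We use three known results.

**(F1)** [5, Theorem 1.1] Every isotropic log-concave vector has Poincaré constant at most $C_0$, where $C_0\ge1$ is an absolute constant.

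**(F2)** [7] If $X$ is centered and log-concave, then $\|\theta\cdot X\|_2\le C\|\theta\cdot X\|_1$ for all $\theta$.

**(F3)** [8] A density $e^{-V}$ on $\mathbb R^d$ with $\nabla^2V\succeq\alpha I$, $\alpha>0$, has Poincaré constant at most $1/\alpha$.

**Definition 2.3. (Tilt, frame)** Let $\mu$ be a probability measure on $\mathcal S$. For positive definite $\Sigma$, a *$\Sigma$-tilt* of $\mu$ is a probability measure proportional to
$$\exp\big(\lambda\cdot x-h\,x^\top\Sigma^{-1}x\big)\,\mu(dx),\qquad\lambda\in\mathbb R^d,\ h\ge0 .$$
For $\Lambda\ge1$, a *$\Lambda$-frame* for $\mu$ is a log-concave probability density supported in $\mathcal S$ whose covariance $\Sigma$ has the following property. If $X\sim\mu$ and $G_0$ is an independent standard Gaussian, then $(\Lambda\Sigma)^{-1/2}X+G_0$ has Poincaré constant at most $2$.

**Definition 2.4. (Stable prior)** A prior is *$\Lambda$-stable* if it belongs to a family $\mathcal M$ of probability measures on $\mathcal S$ with two properties. Each member has a (measurably chosen) $\Lambda$-frame. If a member's frame has covariance $\Sigma$, then all $\Sigma$-tilts of that member lie in $\mathcal M$.

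## 3 Stability of log-concave and discrete priors

**Theorem 3.1.**

1. *Every log-concave density on $\mathcal S$ is $C_0$-stable.*
2. *Let $\Sigma$ be the covariance of some log-concave density on $\mathcal S$. If every $\Sigma$-tilt of $\mu$ has covariance at most $(\Lambda/2)\Sigma$, then $\mu$ is $\Lambda$-stable.*

*Proof.* (1) Let $\mathcal M$ consist of all log-concave densities on $\mathcal S$, each serving as its own frame. This family is closed under tilts. By (F1), $(C_0\Sigma)^{-1/2}X$ has Poincaré constant at most $1$, and adding $G_0$ raises it by at most $1$.

(2) Let $\mathcal M$ consist of the $\Sigma$-tilts of $\mu$, all with the given density as their frame. Let $X$ have a law in $\mathcal M$, put $B=(\Lambda\Sigma)^{-1/2}$, and let $e^{-V}$ be the density of $Y=BX+G_0$. Differentiating twice gives
$$\nabla^2V(y)=I-\operatorname{Cov}(BX\mid Y=y).$$
The conditional law of $X$ is again a $\Sigma$-tilt of $\mu$, so $\nabla^2V\succeq I/2$. Now apply (F3). ∎

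The computation in (2) is the one used for spin systems in [4].

**Corollary 3.1.** *Let $\mathcal S=[0,1]^d$. Every product measure on $\mathcal S$ is $6$-stable. A measure $\mu$ on $\{0,1\}^d$ is $24\kappa$-stable if all the probability measures proportional to $e^{\lambda\cdot x}\mu(dx)$ have covariance at most $\kappa I$, where $\kappa\ge1/4$.*

*Proof.* Apply part (2) with the uniform density, for which $\Sigma=I/12$. Tilts of product measures are product measures, with coordinate variances at most $1/4$. On $\{0,1\}^d$ the function $|x|^2$ is linear. ∎

The second condition is the semi-log-concavity of [14], a close relative of spectral independence [1].

## 4 Linearization of weak observations

In this section $G$ is a standard Gaussian vector independent of everything else, and $P\ge4$ is a power of two. The first two lemmas are standard tools of second-order concentration (compare [6]), and we include their proofs. Recall that a vector with finite Poincaré constant has finite moments of all orders.

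**Lemma 4.1.** *If $Y$ has Poincaré constant at most $2$, and $u$ is Lipschitz with $\mathbf Eu(Y)=0$, then $\|u(Y)\|_P\le2P\|\nabla u(Y)\|_P$.*

*Proof.* For $q\ge4$, the Poincaré inequality for $|u|^{q/2}$ and Hölder's inequality give
$$\|u\|_q^q\le\|u\|_{q/2}^q+\tfrac{q^2}2\|u\|_q^{q-2}\|\nabla u\|_q^2 .$$
Hence $\|u\|_q^2\le\|u\|_{q/2}^2+\frac{q^2}2\|\nabla u\|_q^2$. Sum this over $q=4,8,\dots,P$ and use $\|u\|_2^2\le2\|\nabla u\|_2^2$. ∎

**Lemma 4.2.** *Let $Y$ be centered with Poincaré constant at most $\kappa$. Let $O=G+aY$ with $a>0$, and let $\varphi$ be bounded and measurable. Put $b=a\,\mathbf E[\varphi(O)G]$, and define $\xi$ by*
$$\mathbf E\,\varphi(G+ay)=\mathbf E\,\varphi(O)+b\cdot y+\xi(y).$$
*Then $\xi$ is Lipschitz, $\mathbf E\xi(Y)=0$, and*
$$\|\nabla^2\xi(y)\|_{HS}\le\sqrt2\,a^2\sup|\varphi|,\qquad\|\nabla\xi(Y)\|_2\le\sqrt{2\kappa}\,a^2\|\varphi(O)\|_2,\qquad\|\xi(Y)\|_2\le\sqrt2\,\kappa a^2\|\varphi(O)\|_2 .$$

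*Proof.* Differentiating the Gaussian density gives
$$\nabla\xi(y)=a\,\mathbf E[\varphi(G+ay)G]-b,\qquad\nabla^2\xi(y)=a^2\,\mathbf E[\varphi(G+ay)(GG^\top-I)].$$
For symmetric $H$ we have $\operatorname{Var}(G^\top HG)=2\|H\|_{HS}^2$. By Cauchy–Schwarz, $\|\nabla^2\xi(y)\|_{HS}^2\le2a^4\,\mathbf E\varphi(G+ay)^2$. Both $\nabla\xi(Y)$ and $\xi(Y)$ have mean zero. Apply the Poincaré inequality to each coordinate of $\nabla\xi$, and then to $\xi$. ∎

The next lemma describes what a weak observation does to the mass of a bounded weight function. To first order, the change is linear in the noise.

**Lemma 4.3.** *Let $Y$ have Poincaré constant at most $2$, and let $O=G+aY$. Let $w=w(Y)$ take values in $[e^{-P},e^P]$ and have mean $1$. Put $r(O)=\mathbf E[w\mid O]$ and $v=\mathbf E[wY]-\mathbf EY$. Then*
$$|v|\le CP\qquad\text{and}\qquad\mathbf E\big|\log r(O)-a\,v\cdot G\big|\le Ca^2P^3 .$$

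*Proof.* We may assume that $Y$ is centered. Since $\mathbf Ew=1$ and $w\le e^P$, we have $\|w\|_{P/(P-1)}\le e$. By Hölder's inequality and Lemma 4.1, every Lipschitz $u$ with $\mathbf Eu(Y)=0$ satisfies
$$|\mathbf E[w\,u(Y)]|\le2eP\,\|\nabla u(Y)\|_P .\tag{4.1}$$
Taking $u$ linear gives $|v|\le2eP$.

Let $|\varphi|\le1$, and take $b$ and $\xi$ from Lemma 4.2. The function $|\nabla\xi|$ is $\sqrt2a^2$-Lipschitz and has mean at most $2a^2$. So Lemma 4.1 gives $\|\nabla\xi(Y)\|_P\le CPa^2$. Also
$$\mathbf E[\varphi(O)(r-1)]=\mathbf E[\varphi(O)(w-1)]=b\cdot v+\mathbf E[w\,\xi(Y)].$$
By (4.1) and the definition of $b$,
$$\mathbf E\big[\varphi(O)\,(r-1-a\,v\cdot G)\big]\le Ca^2P^2 .$$
The variables $a\,v\cdot G$ and $a\,v\cdot O$ differ by $a^2\,v\cdot Y$, whose $L^1$ norm is at most $\sqrt2a^2|v|$. Choosing $\varphi(O)$ to be the sign of $r-1-a\,v\cdot O$ therefore yields
$$\mathbf E|r-1-a\,v\cdot G|\le Ca^2P^2 .\tag{4.2}$$

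Finally, for $r\in[e^{-P},e^P]$ and real $z$,
$$|\log r-z|\le CP\big(|r-1-z|+z^2\big).$$
To check this, consider three cases.

- If $|z|\ge1/4$, the left side is at most $P+|z|\le CPz^2$.
- If $|z|<1/4$ and $r<1/2$, the left side is at most $P+1$, while $|r-1-z|\ge1/4$.
- Otherwise $|\log r-\log(1+z)|\le2|r-1-z|$ and $|\log(1+z)-z|\le z^2$.

Take $z=a\,v\cdot G$, and use (4.2) together with $\mathbf Ez^2\le Ca^2P^2$. ∎

We also need to turn $G$ into a point of $\mathcal S$. A dimension-free multiple of $G$ need not fit inside $\mathcal S$, as the cube shows. We use a nonlinear map instead, whose derivative is nearly that of a linear map in each fixed direction.

**Lemma 4.4.** *Let a log-concave density on $\mathcal S$ have mean $z_0$ and covariance $\Sigma$, and let $\sigma>0$. There is a smooth Lipschitz map $Q:\mathbb R^d\to\mathbb R^d$ such that $z_0+\Sigma^{1/2}Q(g)\in\mathcal S$ for all $g$, and*
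$$\Big\|\nabla Q(G)\,v-\frac\sigma{\sqrt2}\,v\Big\|_2\le C\sigma^2|v|\qquad\text{for all }v\in\mathbb R^d .$$

*Proof.* Let $Z$ be the isotropic vector for which $z_0+\Sigma^{1/2}Z$ has the given density, and let $G'$ be a further independent standard Gaussian. Put
$$N=\frac{G+G'}{\sqrt2},\qquad O=N+\sigma Z,\qquad M(o)=\mathbf E[Z\mid O=o],\qquad Q(g)=\mathbf E\,M\Big(\frac{g+G'}{\sqrt2}+\sigma Z\Big).$$
Each $Q(g)$ is an average of values of $Z$, so $z_0+\Sigma^{1/2}Q(g)\in\mathcal S$. The matrix $\nabla M(o)=\sigma\operatorname{Cov}(Z\mid O=o)$ is symmetric and bounded, and hence so is $\nabla Q$.

Let $\chi(o)=v\cdot M(o)-\sigma\,v\cdot o$. Take a bounded $\varphi$ with $\|\varphi(O)\|_2\le1$, and apply Lemma 4.2 to $O=N+\sigma Z$. By (F1) we may take $\kappa=C_0$. Since $Z$ is isotropic,
$$\mathbf E[\varphi(O)\,v\cdot M(O)]=\mathbf E[\varphi(O)\,v\cdot Z]=b\cdot v+\mathbf E[\xi(Z)\,v\cdot Z].$$
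On the other hand,
$$\sigma\,\mathbf E[\varphi(O)\,v\cdot O]=b\cdot v+\sigma^2\,\mathbf E[\varphi(O)\,v\cdot Z].$$
Subtracting gives $\mathbf E[\varphi(O)\chi(O)]\le(\sqrt2C_0+1)\sigma^2|v|$. Bounded functions are dense in $L^2$, so $\|\chi(O)\|_2\le C\sigma^2|v|$.

Now observe that
$$v\cdot Q(g)-\frac\sigma{\sqrt2}\,v\cdot g=\mathbf E[\chi(O)\mid G=g].$$
By the symmetry of $\nabla Q$, the gradient of the left side is $\nabla Q(g)v-\sigma v/\sqrt2$. The gradient of the right side is $\mathbf E[\chi(O)G'\mid G=g]$, whose squared length is at most $\mathbf E[\chi(O)^2\mid G=g]$. Averaging over $g$ completes the proof. ∎

When the density is uniform on a cube, the Poincaré inequality used here follows from the one-dimensional case by tensorization, so (F1) is not needed.

## 5 Construction of dimension-free anytime bandit algorithms

Fix a $\Lambda$-stable prior $\mu$ with its family $\mathcal M$. For a power of two $P\ge4$, set
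$$s=\frac1P,\qquad\sigma=\frac1{\sqrt\Lambda\,P^3},\qquad a=\frac1{\Lambda P^8},\qquad H(P)=\Big\lfloor\frac{\Lambda^2P^{13}}2\Big\rfloor .$$

**Definition 5.1. ($\mathsf{SEL}$)** The algorithm $\mathsf{SEL}(P)$ starts from $\mu_1=\mu$. In trial $t$, let $m$ be the mean of $\mu_t$. Let $z_0$, $\Sigma$ and $Q$ be as in Lemma 4.4 for the frame of $\mu_t$, and put $B=(\Lambda\Sigma)^{-1/2}$.

1. Draw a standard Gaussian $G$, play
$$x_t=(1-2s)\,m+s\,z_0+s\big(z_0+\Sigma^{1/2}Q(G)\big),$$
and receive $y_t$.
2. Independently draw $X\sim\mu_t$ and a standard Gaussian $G_0$. Put $Y=BX+G_0$ and $O=G+aY$.
3. With probability $y_t$, set $\mu_{t+1}=\mu_t$. Otherwise set
$$\mu_{t+1}(dx)\ \propto\ \exp\Big(-\frac{|O-aBx|^2}{2(1+a^2)}\Big)\,\mu_t(dx).\tag{5.1}$$

The algorithm $\mathsf{SEL}$ runs a fresh copy of $\mathsf{SEL}(P)$ for $H(P)$ trials, for $P=4,8,16,\dots$ in turn.

The point $x_t$ is a convex combination of points of $\mathcal S$. The measure (5.1) is the conditional law of $X$ given $O$. It is a $\Sigma$-tilt of $\mu_t$, so the state never leaves $\mathcal M$.

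**Theorem 5.1.** *Let $\mu$ be $\Lambda$-stable. Against every oblivious adversary, for every $T\ge1$ and every distribution $\rho$ on $\mathcal S$, the algorithm $\mathsf{SEL}$ satisfies*
$$\overline R(\rho,T)\le C\big(1+\mathrm{KL}(\rho\|\mu)\big)\Big(\frac{\Lambda^2}T\Big)^{1/13}.$$

*Proof.* We first analyze $\mathsf{SEL}(P)$. Its effective learning rate is
$$\beta=\frac{as\sigma}{(1-2s)\sqrt{2\Lambda}},\qquad\text{which satisfies}\qquad\frac1{\sqrt2}\le\Lambda^2P^{12}\beta\le\sqrt2 .$$
In particular,
$$\beta H(P)\le P\qquad\text{and}\qquad a^2P^3=a\sigma^2P=\Lambda^{-2}P^{-13}\le\sqrt2\,\beta/P.\tag{5.2}$$

**Claim 5.1.** *Fix the state $\mu_t$, the cost function $f=c_t$, and a measurable $W:\mathcal S\to[e^{-P},1]$. Let $\nu$ be the probability measure proportional to $W\mu_t$. Then, in expectation over trial $t$,*
$$\mathbf E\log\frac{\langle W,\mu_{t+1}\rangle}{\langle W,\mu_t\rangle}\ \ge\ \beta\Big(\mathbf Ef(x_t)-\langle f,\nu\rangle-\frac CP\Big).$$

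*Proof.* Let $m_\nu$ be the mean of $\nu$. By the definition of a frame, $Y$ has Poincaré constant at most $2$. Apply Lemma 4.3 with $w(Y)=\mathbf E[W(X)\mid Y]/\langle W,\mu_t\rangle$. For this choice,
$$v=B(m_\nu-m).$$
The ratio in the claim equals $r(O)$ if the update (5.1) is made, and $1$ otherwise.

Write $F(G)=f(x_t)$. Given $G$ and $Y$, the update has probability $1-F(G)\in[0,1]$. So the left side of the claim equals
$$\mathbf E\big[(1-F(G))\log r(O)\big]\ \ge\ -a\,\mathbf E[F(G)\,v\cdot G]-Ca^2P^3 .\tag{5.3}$$

All possible values of $x_t$ lie in the set $(1-2s)m+sz_0+s\mathcal S$. This is a compact convex subset of the interior of $\mathcal S$, because $z_0$ is an interior point. Hence $F$ is Lipschitz, and Gaussian integration by parts gives
$$\mathbf E[F(G)\,v\cdot G]=\mathbf E[\nabla F(G)\cdot v].$$

Fix a point $g$ at which $F$ is differentiable. Let $x$ be the corresponding play, and let $\theta$ be a subgradient of $f$ at $x$. The function $g'\mapsto F(g')-s\,\theta\cdot\Sigma^{1/2}Q(g')$ is minimized at $g$, so
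$$\nabla F(g)\cdot v=s\,\theta\cdot\Sigma^{1/2}\nabla Q(g)\,v .\tag{5.4}$$

We need two facts about $\theta$. First, $x+s(z-z_0)\in\mathcal S$ for every $z\in\mathcal S$, and therefore $\theta\cdot(z-z_0)\le1/s$. When $z$ is drawn from the frame, this variable has mean zero, so its $L^1$ norm is at most $2/s$. By (F2),
$$|\Sigma^{1/2}\theta|\le C/s.\tag{5.5}$$
Second, the point $x'=x+(1-2s)(m_\nu-m)$ is a convex combination of $m_\nu$, with weight $1-2s$, and two other points of $\mathcal S$. By convexity and Jensen's inequality,
$$(1-2s)\,\theta\cdot(m_\nu-m)\le f(x')-f(x)\le\langle f,\nu\rangle+2s-F(g).\tag{5.6}$$

In (5.4), write $\nabla Q(g)v$ as $\sigma v/\sqrt2$ plus an error. Since $\Sigma^{1/2}v=(m_\nu-m)/\sqrt\Lambda$, we can bound the main term by (5.6) and the error by (5.5):
$$a\,\nabla F(g)\cdot v\ \le\ \beta\big(\langle f,\nu\rangle+2s-F(g)\big)+Ca\,\Big|\nabla Q(g)v-\frac\sigma{\sqrt2}v\Big| .$$
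By Lemma 4.4 and $|v|\le CP$, the last term has expectation at most $Ca\sigma^2P$. Substituting into (5.3) and using (5.2) proves the claim. ∎

We return to the theorem. By conditioning on the adversary's randomness, we may assume that the costs are deterministic. Consider the first $n\le H(P)$ trials of $\mathsf{SEL}(P)$, and define
$$W_t=\exp\Big(-\beta\sum_{j=t}^nc_j\Big),\qquad\Phi_t=\log\langle W_t,\mu_t\rangle\qquad(1\le t\le n+1).$$
The functions $W_t$ are deterministic, and by (5.2) they take values in $[e^{-P},1]$. We have $\Phi_{n+1}=0$, and the Gibbs variational inequality gives
$$-\Phi_1\le\mathrm{KL}(\rho\|\mu)+\beta\sum_{t=1}^n\langle c_t,\rho\rangle .$$

Let $\nu_t$ be the probability measure proportional to $W_{t+1}\mu_t$. Since $e^{-z}\le1-z+z^2/2$ for $z\ge0$,
$$\log\langle W_{t+1},\mu_t\rangle-\Phi_t=-\log\langle e^{-\beta c_t},\nu_t\rangle\ \ge\ \beta\langle c_t,\nu_t\rangle-\beta^2/2 .$$
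Add this to Claim 5.1 with $W=W_{t+1}$. The terms involving $\nu_t$ cancel, leaving
$$\mathbf E[\Phi_{t+1}-\Phi_t]\ \ge\ \beta\big(\mathbf Ec_t(x_t)-C/P\big).$$
Summing over $t$, we obtain
$$\sum_{t=1}^n\big(\mathbf Ec_t(x_t)-\langle c_t,\rho\rangle\big)\le\frac{\mathrm{KL}(\rho\|\mu)}\beta+\frac{Cn}P\le C\big(1+\mathrm{KL}(\rho\|\mu)\big)\Lambda^2P^{12}.\tag{5.7}$$

Now suppose that trial $T$ of $\mathsf{SEL}$ belongs to the copy with parameter $P$. Then $T\le\Lambda^2P^{13}$, so $1/P\le(\Lambda^2/T)^{1/13}$. If $P=4$, the theorem is trivial. Otherwise $T\ge H(P/2)\ge\Lambda^2P^{13}/C$. The bounds (5.7) for the copies run so far form a geometric series, and dividing their sum by $T$ gives $\overline R(\rho,T)\le C(1+\mathrm{KL}(\rho\|\mu))/P$. ∎

Theorems 5.1 and 3.1(1) together give the regret bound stated in the introduction.

**Corollary 5.1.** *For a $\Lambda$-stable prior and $\varepsilon,\delta\le1/2$, the algorithm $\mathsf{SEL}$ has convergence time*
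$$\tau(\varepsilon,\delta)=O\Big(\Lambda^2\,\delta^{-13}\log^{13}\frac\Lambda{\varepsilon\delta}\Big).$$

*Proof.* Put $\varepsilon_T=\varepsilon/(2T^2)$. With the constant $C$ of Theorem 5.1, let
$$D_T=\Big\{x:\ \overline R(x,T)>C\big(1+\log(1/\varepsilon_T)\big)(\Lambda^2/T)^{1/13}\Big\}.$$
If $\mu(D_T)>\varepsilon_T$, then $\rho=\mu(\,\cdot\mid D_T)$ has $\mathrm{KL}(\rho\|\mu)<\log(1/\varepsilon_T)$, which contradicts the theorem. So the complement $U$ of $\bigcup_TD_T$ has measure at least $1-\varepsilon$. For all $x\in U$ and all $T$, the regret is $O\big(\log(2T/\varepsilon)\,(\Lambda^2/T)^{1/13}\big)$. This is less than $\delta$ beyond the stated time. ∎

**Corollary 5.2.** *Let the strategies be the subsets of $\{1,\dots,d\}$, and let the costs be submodular with values in $[0,1]$. For every product prior, and in particular for the uniform prior, there is an anytime bandit algorithm with convergence time $O\big(\delta^{-13}\log^{13}(1/\varepsilon\delta)\big)$. For the other priors on $\{0,1\}^d$ in Corollary 3.1, the bound of Corollary 5.1 holds with $\Lambda=24\kappa$.*

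*Proof.* Run $\mathsf{SEL}$ on $[0,1]^d$. As in [16], when it selects $x$, play the set $\{i:x_i>u\}$ with $u$ uniform in $[0,1]$, and feed back the cost of that set. The expected cost is the Lovász extension evaluated at $x$. This extension is convex [21], takes values in $[0,1]$, and agrees with the original cost on $\{0,1\}^d$. ∎

The last corollary shows that the algorithm can approach a true optimum long before it could identify the coordinates that matter.

**Corollary 5.3.** *Let $\mu$ be uniform on $[0,1]^d$, and let $T\ge2$. If $\mathbf E\sum_{t\le T}c_t$ depends on only $k\ge1$ coordinates, then $\overline R(x,T)=O(k\,T^{-1/13}\log T)$ for every $x\in\mathcal S$.*

*Proof.* Let $\rho$ be $\mu$ conditioned on each relevant coordinate $i$ lying in $(1-1/T)x_i+[0,1/T]$. Then $\mathrm{KL}(\rho\|\mu)=k\log T$. By convexity, the average cost of $\rho$ exceeds that of $x$ by at most $1/T$. ∎

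## 6 Non-existence of such algorithms under weaker hypotheses

All the lower bounds in this section hold with exact feedback. The first shows that the dimension cannot be eliminated against an adaptive adversary.

**Theorem 6.1.** *Let $\mu$ be uniform on $[-1,1]^d$. For every algorithm and every $T\le\log_2d-1$, there is an adaptive adversary with affine costs such that $\overline R(x,T)\ge3/64$ on a set of measure at least $1/8$.*

*Proof.* Let $Z_1,Z_2,\dots$ be independent and uniform on $[-1/4,1/4]$. For each coordinate $i$, the adversary $\mathsf{ADV}_i$ uses
$$c_t(x)=\tfrac12+Z_t+\tfrac18\,(p_t\cdot x-x_i).$$
Here $p_1$ is the uniform probability vector, and $p_{t+1}(j)\propto p_t(j)\,\ell_t(j,y_t)$, where
$$\ell_t(j,y)=2\cdot\mathbf 1\big\{\,|y-\tfrac12-\tfrac18(p_t\cdot x_t-x_{t,j})|\le\tfrac14\,\big\}.$$
The adversary can compute $p_t$ from the earlier plays and its own noise.

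Let the algorithm face $\mathsf{ADV}_I$ with $I$ uniformly random. Then $p_t$ is the conditional law of $I$ given the algorithm's seed and past feedback. Hence $\mathbf Ec_t(x_t)=1/2$. Moreover,
$$\mathbf E\max_jp_{t+1}(j)=\mathbf E\int_0^1\max_j\,p_t(j)\,\ell_t(j,y)\,dy\le2\,\mathbf E\max_jp_t(j),$$
so $\mathbf Ep_t(I)\le2^{t-1}/d\le1/4$ for all $t\le T$.

Against $\mathsf{ADV}_i$, let $L_i$ be the algorithm's expected average cost, and let $q^i$ be the expectation of $\frac1T\sum_tp_t$. The quantity
$$L_i-\tfrac12+\tfrac1{16}(1-q^i_i)$$
has average at least $3/64$ over $i$. Fix an $i$ for which it is at least $3/64$. The strategies with $x_i\ge1/2$ and $\sum_{j\ne i}q^i_jx_j\le0$ have measure at least $1/8$. Each of them has expected average cost at most $\frac12-\frac1{16}(1-q^i_i)$. ∎

The remaining bounds concern oblivious adversaries and use standard constructions; the third follows the hypercube argument of [12]. The first two show that neither convexity nor the condition on the prior can be dropped. The third shows that polynomial dependence on $\log(1/\varepsilon)$ and $1/\delta$ is necessary.

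**Theorem 6.2.** *Let $K\ge2$ be an integer. Every algorithm satisfies the following.*

1. *For the uniform prior on $[0,1]$ and arbitrary costs, $\tau(1/2K,\,1/2)\ge\lfloor K/2\rfloor$.*
2. *For affine costs on $\{x\in\mathbb R^K:x\ge0,\ \sum x_i\le1\}$ and the uniform prior on $e_1,\dots,e_K$, we have $\tau(1/2K,\,1/16)\ge\lfloor K/2\rfloor$.*
3. *For affine costs and the uniform prior on $[-1,1]^d$, if $k\le d$, $\varepsilon<4^{-k}$ and $\delta\le1/16$, then $\tau(\varepsilon,\delta)\ge\lfloor(k/64\pi\delta)^2\rfloor$.*

*Proof.* In each part, let $T$ be the claimed bound. We exhibit an adversary and a set of measure greater than $\varepsilon$ on which the regret at time $T$ is at least $\delta$.

(1) Divide $[0,1]$ into $K$ equal intervals. Let the cost be $0$ on a random one of them and $1$ elsewhere. The algorithm finds that interval within $T$ trials with probability at most $1/2$.

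(2) Adversary $i$ uses $c_t(x)=\frac12+Z_t-x_i/4$, with $Z_t$ as in the preceding proof. Let $\mathbf E_0$ refer to play against the costs $\frac12+Z_t$. Coupling trial by trial, the two transcripts differ in total variation by at most $\frac12\sum_t\mathbf E_0x_{t,i}$. This has average at most $T/2K\le1/4$ over $i$. So for some $i$, the expected time average of $x_{t,i}$ against adversary $i$ is at most $1/K+1/4\le3/4$. The regret relative to $e_i$ is then at least $1/16$.

(3) For $b\in\{\pm1\}^k$, let
$$c_t(x)=\tfrac12+Z_t-\frac{4\delta}k\sum_{i\le k}b_ix_i,$$
where now $Z_t$ has density $4\cos^2(2\pi z)$ on $[-1/4,1/4]$. The derivative of the square root of this density has squared $L^2$ norm $4\pi^2$. So the Hellinger affinity between the density and its shift by $h$ is at least $1-2\pi^2h^2$.

Flipping $b_i$ shifts each observation by at most $8\delta/k$. The two transcripts therefore have affinity at least $1-128\pi^2T\delta^2/k^2$, and total variation distance at most $16\pi\delta\sqrt T/k\le1/4$. Consequently, for uniformly random $b$, each $\mathbf E[b_ix_{t,i}]$ is at most $1/4$. For some $b$, then, the algorithm's expected average cost is at least $\frac12-\delta$. The strategies with $b_ix_i\ge1/2$ for all $i\le k$ have measure $4^{-k}$ and expected cost at most $\frac12-2\delta$. ∎
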